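# On the number of solutions of metrically regular inclusions under set-valued perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Set-valued Lipschitz perturbations that preserve metric regularity need not preserve the number of solutions, and we determine the order of the loss. Suppose that a mapping $F$ between Banach spaces is metrically regular on the whole space with constant $c$, and that $y\in F(x)$ has exactly $N$ solutions for every $y$. Let $G$ have nonempty closed values and be $k$-Lipschitz in the Hausdorff metric. If $ck<1/25$, we prove that $y\in F(x)+G(x)$ has at least $N^{1-25ck}$ solutions, whatever the dimensions and the distances between the solutions. Conversely, for each $q\in(0,1)$ and all large $N$ there is an example with $ck\le q$ in which at most $N^{1-\gamma q}$ solutions remain, where $\gamma>0$ is absolute. On a Euclidean domain, a power lower bound, with constants depending on the dimension and on $ck$, holds for all $ck<1$. For arbitrarily small $k$, a loss of solutions, and of Hausdorff dimension, already occurs for $F(x)=x-E$ with suitable compact sets $E$ in the plane.

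**Keywords** Metric regularity · Set-valued perturbation · Number of solutions · Hausdorff dimension

**Mathematics Subject Classification (2020)** 49J53 · 49K40 · 28A78

## 1 Introduction

Throughout, $X$ and $Y$ are Banach spaces and $B(x,r)$ is a closed ball. We write $d(x,A)$ for the distance to a set $A$, with $d(x,\emptyset)=+\infty$, and put $A^\delta:=\{x\mid d(x,A)<\delta\}$ and $e(C,D):=\sup_{x\in C}d(x,D)$. The cardinality and the Hausdorff dimension of $A$ are $\#A$ and $\dim_HA$, and $t_+:=\max\{t,0\}$. The space $\mathbb R^n$ carries the Euclidean norm.

A mapping $F:X\rightrightarrows Y$ is **metrically regular** on $U\times V$ with constant $c>0$ if

$$d(x,F^{-1}(y))\le c\,d(y,F(x))\quad\text{for all }(x,y)\in U\times V.\tag{1}$$

A mapping $G:X\rightrightarrows Y$ is **$k$-Lipschitz** on $U$, where $k>0$, if

$$e(G(x),G(x'))\le k\|x-x'\|\quad\text{for all }x,x'\in U.\tag{2}$$

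By the extended Lyusternik–Graves theorem (see [7]), metric regularity persists when a single-valued $k$-Lipschitz mapping with $ck<1$ is added. Set-valued perturbations were treated under a sum-stability condition in [14] and under a diameter condition in [1]; see also [6]. He and Xu relaxed the diameter condition as follows.

**Theorem 1** (Theorem 5 in [8]) *Let $F,G:X\rightrightarrows Y$ have closed graphs, $\bar y\in F(\bar x)$, $\bar z\in G(\bar x)$ and $ck<1$. Suppose that (1) and (2) hold with $U=B(\bar x,a)$ and $V=B(\bar y,b)$, and that $\operatorname{diam}G(\bar x)<b$. Then $F+G$ is metrically regular with constant $\frac c{1-ck}$ on a neighborhood of $(\bar x,\bar y+\bar z)$.*

So solvability and the error bound behave as in the single-valued case. The single-valued theory also says how many solutions there are. This rests on a standard observation.

**Proposition 1** *Let $U$ be open and $V$ convex. Suppose that (1) holds and that $F^{-1}(y)\cap U$ has exactly $N$ points for every $y\in V$. Then $F^{-1}(y)\cap U=\{s_1(y),\dots,s_N(y)\}$ for some $c$-Lipschitz mappings $s_i:V\to U$.*

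*Proof* Let $x_1,\dots,x_N$ be the solutions for $y_0\in V$, and choose $t>0$ such that the balls $B(x_i,4t)$ are disjoint and lie in $U$. If $y\in V$ and $c\|y-y_0\|<t$, then each $B(x_i,t)$ contains a solution $s_i(y)$, and $U$ contains no others. For two such points $y,y'$, the point of $F^{-1}(y')$ nearest to $s_i(y)$ is $s_i(y')$, so $\|s_i(y)-s_i(y')\|\le c\|y-y'\|$ by (1). The solutions therefore form an $N$-fold covering of $V$. Since $V$ is convex, the covering is trivial and its sections are $c$-Lipschitz. □

We call $F$ **$N$-sheeted with constant $c$** if these hypotheses hold with $U=X$ and $V=Y$, and we call the $s_i$ its branches.

**Theorem 2** *If $F$ is $N$-sheeted with constant $c$, $g:X\to Y$ is $k$-Lipschitz and $ck<1$, then $y\in F(x)+g(x)$ has exactly $N$ solutions for every $y$.*

This is the contraction principle: each equation $x=s_i(y-g(x))$ has one solution, and different branches give different solutions.

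A set-valued $G$ enlarges the values of the sum, so one may expect at least $N$ solutions. This is true if $G$ has a $k$-Lipschitz selection. In general every branch still produces a solution, but two branches may produce the same $x$ through different elements of $G(x)$. Theorem 1 gives no control of this effect. Saint Raymond [15] studied when a set-valued contraction has more than one fixed point, and [2,3] give conditions for the existence of two, of $n$, or of infinitely many coincidence points. We know of no earlier nontrivial lower estimate in terms of $N$ and $ck$ alone, and of no earlier example in which solutions of an $N$-sheeted mapping are lost for arbitrarily small $ck$.

Let $m(N,q)$ be the least possible number of solutions of $y\in F(x)+G(x)$. Here $X$ and $Y$ are arbitrary, $F$ is $N$-sheeted with constant $c$, $G$ is $k$-Lipschitz on $X$ with nonempty closed values, and $ck\le q$. Our main result (Theorems 3 and 5) is that, with an absolute constant $\gamma>0$,

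$$N^{1-25q}\le m(N,q)\le N^{1-\gamma q}\qquad\text{for }0<q<\tfrac1{25},\quad N\ge N_0(q).\tag{3}$$

The first inequality holds for every $N$ and has a local form. Thus a perturbation covered by Theorem 1, with $ck$ as small as we please, can leave only a vanishing fraction of the solutions, while the loss in the exponent is always at most a constant times $ck$. We do not determine the best constants in (3).

Theorem 4 gives a power lower bound in the whole range $ck<1$ when $X=\mathbb R^n$. Theorem 6 shows that solutions can be lost with only two equations and two unknowns. In particular, a set-valued perturbation of the identity of $\mathbb R^2$ with arbitrarily small Lipschitz constant may have no injective selection.

As for the method, an iteration or a variational principle follows one solution at a time, whereas we must follow many branches at once. We use a ball-growing decomposition from metric Ramsey theory [4,5,10,11]; Lemma 1 is a variant of those in [4,10]. That theory decomposes a fixed metric space. Here every step of the iteration deforms the configuration of solutions, and the estimate has to survive the deformation. The upper bound in (3) uses a flow in the manner of Moser [12], made discrete by Hall's marriage theorem.

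## 2 Persistence of solutions under set-valued perturbations

This section contains the lower bounds. We write $H:=F+G$ and begin with the decomposition.

**Lemma 1** *Let $\nu$ be a finite Borel measure on $X$, let $\delta,\sigma>0$ and $\beta>1$, and let $\varepsilon=1/\ell$ with $\ell$ a positive integer. Put*

$$M(C,t):=\sup_{u\in C}\nu\big(C^\delta\cap B(u,t)\big).$$

*Every nonempty relatively compact set $A$ has a finite partition into sets $C_j$, with points $u_j\in C_j$, such that $C_j\subset B(u_j,\sigma+(2\ell-1)\delta)$ and*

$$\sum_j\nu(C_j^\delta)\,M(C_j,\sigma)^\varepsilon\le\beta\,\nu(A^\delta)\,M(A,\sigma+2\ell\delta)^\varepsilon.\tag{4}$$

*Proof* Let $R\ne\emptyset$ be the part of $A$ not yet used. Choose $u\in R$ such that the function $g(t):=\nu(R^\delta\cap B(u,t))$ satisfies $\beta g(\sigma)\ge M(R,\sigma)$. One of the $\ell$ numbers $t=\sigma+\delta,\sigma+3\delta,\dots,\sigma+(2\ell-1)\delta$ satisfies

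$$g(t+\delta)\,g(\sigma)^\varepsilon\le g(t-\delta)\,g(\sigma+2\ell\delta)^\varepsilon.$$

This is trivial if $g(\sigma)=0$. Otherwise it holds because the $\ell$ ratios $g(t+\delta)/g(t-\delta)$ have product $g(\sigma+2\ell\delta)/g(\sigma)$.

Take $C:=R\cap B(u,t)$ as the next piece. Then $\nu(C^\delta)\le g(t+\delta)$ and $M(C,\sigma)\le\beta g(\sigma)$. Moreover, $(R\setminus C)^\delta$ misses $B(u,t-\delta)$. Hence

$$\nu(C^\delta)M(C,\sigma)^\varepsilon\le\beta\big[\nu(R^\delta)-\nu((R\setminus C)^\delta)\big]M(A,\sigma+2\ell\delta)^\varepsilon.$$

The chosen centers are more than $\sigma$ apart, so the process ends. Summation gives (4). □

The next theorem is local, and it needs no bound on the diameter of the values of $G$.

**Theorem 3** *Let $F$ have closed graph. Let $G$ have closed values and be $k$-Lipschitz on $B(\bar x,a)$, and let $\bar z\in G(\bar x)$. Suppose that $ck<1/25$ and $0<r\le\min\{\frac a2,\frac b{2k}\}$. Let $s_i:B(\bar y,b)\to X$, $i\in I$, be $c$-Lipschitz mappings with $\|s_i(\bar y)-\bar x\|<r$, such that $\{s_i(y)\mid i\in I\}$ is a relatively compact subset of $F^{-1}(y)$ for every $y\in B(\bar y,b)$. Put*

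$$S:=H^{-1}(\bar y+\bar z)\cap B(\bar x,2r).$$

*(i) If $\#I=N$ and the points $s_i(y)$ are distinct for every $y\in B(\bar y,b)$, then*

$$\#S\ge N^{1-25ck}.$$

*(ii) Suppose that $\mu$ is a nonzero outer measure on $I$ and that, for some $K,d>0$,*

$$\mu\{i\mid s_i(y)\in B(x,t)\}\le Kt^d\quad\text{for all }x\in X,\ y\in B(\bar y,b),\ t>0.$$

*Then $\dim_HS\ge(1-25ck)\,d$.*

*Proof* Put $q:=ck$. Let $\ell$ be the largest integer with $(4\ell+1)q\le\frac29$, and put $\varepsilon:=1/\ell$. Then $\ell\ge1$ and $5(\ell+1)q>\frac29$, so

$$\frac1{1+\varepsilon}=1-\frac1{\ell+1}\ge1-25q.\tag{5}$$

Set $r_n:=3^{-n}r$ and $\delta_n:=2qr_n$. In case (i), let $\mu$ be the counting measure on $I$. Both parts follow from this claim.

*Claim. If $\nu$ is a finite Borel measure on $X$ with $\nu(X)^{1+\varepsilon}<\mu(I)$, then there are $x_*\in S$ and $y_*\in B(\bar y,b)$ such that*

$$\mu\{i\mid s_i(y_*)\in B(x_*,3r_n)\}>\nu\big(B(x_*,qr_n/3)\big)^{1+\varepsilon}\quad\text{for all }n.\tag{6}$$

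To prove it, define

$$\Phi_n(A):=\nu(A^{\delta_n})\Big[\sup_{u\in A}\nu\big(A^{\delta_n}\cap B(u,r_n/3)\big)\Big]^\varepsilon.$$

We construct points $x_n$, points $z_n\in G(x_n)$ and decreasing sets $J_n\subset I$. Writing $y_n:=\bar y+\bar z-z_n$ and $A_n:=\{s_i(y_n)\mid i\in J_n\}$, we require

$$\|u-x_n\|<r_n\ \text{ for all }u\in A_n,\qquad\mu(J_n)>\Phi_n(A_n),\tag{7}$$

$$\|x_{n+1}-x_n\|\le r_n,\qquad\|z_{n+1}-z_n\|\le kr_n.\tag{8}$$

We start from $(x_0,z_0,J_0):=(\bar x,\bar z,I)$, which satisfies (7). By (8), all $x_n$ stay in $B(\bar x,a)$ and all $y_n$ stay in $B(\bar y,b)$.

Suppose that (7) holds for $n$. Apply Lemma 1 to $A_n$ with $\delta:=\delta_n$, $\sigma:=(\frac19+q)r_n$ and a $\beta>1$ such that $\mu(J_n)>\beta\Phi_n(A_n)$. The choice of $\ell$ gives $\sigma+2\ell\delta_n\le r_n/3$. By (4) and the subadditivity of $\mu$, there is a piece $C$ for which $J_{n+1}:=\{i\in J_n\mid s_i(y_n)\in C\}$ satisfies

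$$\mu(J_{n+1})>\nu(C^{\delta_n})\,M(C,\sigma)^\varepsilon.\tag{9}$$

Let $x_{n+1}\in C$ be the center of this piece. Since $\|x_{n+1}-x_n\|<r_n$, (2) provides $z_{n+1}\in G(x_{n+1})$ satisfying (8).

Every point of $A_{n+1}$ lies within $qr_n$ of a point of $C$. Its distance from $x_{n+1}$ is therefore at most $r_n/3-\delta_n+qr_n<r_{n+1}$. Also,

$$\delta_{n+1}+qr_n\le\delta_n\quad\text{and}\quad r_{n+1}/3+qr_n=\sigma,$$

so $\Phi_{n+1}(A_{n+1})$ is at most the right side of (9). This proves (7) for $n+1$.

By (8), $(x_n,y_n,z_n)$ converges to some $(x_*,y_*,z_*)$, with $\|x_*-x_n\|\le\frac32r_n$ and $\|y_*-y_n\|\le\frac32kr_n$. Since $G$ is Lipschitz with closed values, $z_*\in G(x_*)$. For $i\in J_n$ we have

$$\|s_i(y_*)-s_i(y_n)\|\le\tfrac32qr_n,\qquad\|s_i(y_*)-x_*\|\le3r_n.\tag{10}$$

The sets $J_n$ are nonempty by (7), and $F^{-1}(y_*)$ is closed. Hence $x_*\in F^{-1}(y_*)$, and so $x_*\in S$.

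Taking $i\in J_m\subset J_n$ and letting $m\to\infty$, we get $d(x_*,A_n)\le\frac32qr_n$ from (10). Choose $u\in A_n$ with $\|u-x_*\|<\frac53qr_n$. Then

$$B(x_*,qr_n/3)\subset A_n^{\delta_n}\cap B(u,r_n/3).$$

Now (6) follows from (7) and (10), and the claim is proved.

(i) We may assume that $S$ is finite. Let $\nu$ be the counting measure on $S$. For large $n$, the left side of (6) would be at most $1$ and the right side at least $1$. So (6) is impossible, which means that $N\le(\#S)^{1+\varepsilon}$. Apply (5).

(ii) Suppose that $\dim_HS<s<d/(1+\varepsilon)$. Fix $\tau>0$ with $\tau^{1+\varepsilon}<\mu(I)$. For each $j\ge1$, cover $S$ by countably many balls $B(u_{jl},t_{jl})$ with $t_{jl}>0$ and $\sum_lt_{jl}^s\le2^{-j}\tau$. Let $\nu$ be the sum of the point masses $t_{jl}^s$ at $u_{jl}$. Then $\nu(X)\le\tau$, so the claim applies.

Since $x_*\in S$, we have $\nu(B(x_*,t))\ge t^s$ for arbitrarily small $t>0$. Choosing $n$ with $qr_n/9<t\le qr_n/3$, we obtain $K(27t/q)^d\ge t^{s(1+\varepsilon)}$ from (6). This is false for small $t$. Hence $\dim_HS\ge d/(1+\varepsilon)$, and (5) completes the proof. □

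If $F$ is $N$-sheeted and $G$ is $k$-Lipschitz on $X$, then $a$, $b$ and $r$ may be taken as large as needed. This gives the first inequality in (3).

**Corollary 1** *Let $E\subset\mathbb R^n$ be compact, and let $G:\mathbb R^n\rightrightarrows\mathbb R^n$ be $k$-Lipschitz with nonempty closed values, where $k<1/25$. Then*

$$\dim_H\{x\mid0\in x-E+G(x)\}\ge(1-25k)\dim_HE.$$

*Proof* Use Theorem 3(ii) with $F(x):=x-E$, $I:=E$, $s_u(y):=y+u$ and $c=1$. For every $0<d<\dim_HE$, Frostman's lemma [9] gives a nonzero measure $\mu$ on $E$ with $\mu(B(x,t))\le t^d$ for all $x$ and $t$. □

On a Euclidean domain, a power of $N$ survives in the whole range $ck<1$.

**Theorem 4** *For every $n$ and every $q\in(0,1)$ there are constants $C,p\ge1$ with the following property. Let $F:\mathbb R^n\rightrightarrows Y$ be $N$-sheeted with constant $c$, let $G$ be $k$-Lipschitz on $\mathbb R^n$ with nonempty closed values, and let $ck<q$. Then $\#H^{-1}(y)\ge(N/C)^{1/p}$ for every $y\in Y$.*

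*Proof* Fix $y$, and assume that $S:=H^{-1}(y)$ is finite. Put $\Lambda:=12/(1-q)$ and $\eta:=1/(10\Lambda^2)$.

A *packet* with center $x$ and radius $r>0$ consists of an element $z\in G(x)$ and a nonempty set of indices $i$ whose *points* $s_i(y-z)$ lie in $B(x,r)$. Its *range* is $B(x,\Lambda r)$. We can move the center to any $x'$ while changing $z$ by at most $(q/c)\|x'-x\|$. Every point is then displaced by at most $q\|x'-x\|$.

If we repeatedly move the center to the current position of one chosen point, the steps are at most $r,qr,q^2r,\dots$, and the centers converge to a solution. So the range of every packet meets $S$.

*Step 1.* There is $C=C(n,q)\ge1$ such that every packet can be *contracted*: keeping at least a fraction $1/C$ of its indices, we can turn it into a packet of radius $\eta r$ whose center $x'$ satisfies $\|x'-x\|\le\Lambda r/4$. If none of the original points lies in $B(x,r/2)$, then also $\|x'-x\|\ge3r/\Lambda$.

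Normalize $x=0$ and $r=1$, and put $\delta:=(1-q)\eta/7$. Keeping a fixed fraction of the indices, we may assume that all points lie within $\delta$ of one of them. Write that point as $du$, with $\|u\|=1$ and $0\le d\le1$. Starting from $x_0=v_0=0$, move the center to

$$x_{j+1}:=x_j+v_j+t_ju,$$

where $t_j>0$ makes the length of the step equal to $\delta$. After this step, keep a fixed fraction of the points whose displacements are within $\delta^2$ of the displacement $v_{j+1}$ of one of them. These fractions depend only on $n$ and $\delta$. Since $\|v_j\|\le q\delta$,

$$(1-q)\delta\le t_j\le2\delta,\qquad\langle x_{j+1}-x_j,u\rangle\ge\sqrt{1-q^2}\,\delta\ge(1-q)\delta.$$

After $j$ steps the remaining points lie within $\delta+j\delta^2$ of

$$du+v_1+\dots+v_j=x_j+v_j+(d-t_0-\dots-t_{j-1})u.$$

Stop at the first $j$ with $t_0+\dots+t_{j-1}\ge d$. Then $d/2\le j\delta\le3/(1-q)=\Lambda/4$, and the points lie within $4\delta+j\delta^2\le\eta$ of $x_j$. If $d>1/2$, then $\|x_j\|\ge(1-q)j\delta\ge3/\Lambda$. This proves Step 1.

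*Step 2.* Choose $p$ with $2^p\ge C^2(1+2\Lambda)$. We show by induction on $m$ that a packet whose range contains $m$ solutions has at most $Cm^p$ indices. Applied to a packet containing all $N$ indices, this proves the theorem.

Let $T:=S\cap B(x,\Lambda r)$ have $m$ points. Let $B(o,\rho)$, with $\rho\ge0$, be a smallest ball containing more than $m/2$ of them. Contract the packet. Its new range $B(x',\Lambda\eta r)$ lies in the old one. If it contains at most $m/2$ solutions, induction gives the bound $C^2(m/2)^p\le Cm^p$.

Otherwise the new range meets $B(o,\rho)$ and $\rho\le\Lambda\eta r$, so $\|o-x'\|\le2\Lambda\eta r$. Move the center to $o$. All points now lie within $5\Lambda\eta r\le r/2$ of $o$, and $B(o,\Lambda r/2)\subset B(x,\Lambda r)$.

Call the points within $\min\{r/2,\Lambda\rho\}$ of $o$ the inner group. Divide the other points into outer groups according to the interval $(r_j/2,r_j]$ containing their distance from $o$, where $r_j:=2^{-j}r$ and $j\ge1$.

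If the $j$th outer group is nonempty, then $r_j>\Lambda\rho$. Contract it as a packet of radius $r_j$. Its new range lies in the annulus

$$\{u\mid2r_j/\Lambda\le\|u-o\|\le\Lambda r_j\}.$$

This annulus lies in $B(x,\Lambda r)$ and misses $B(o,\rho)$. So the range contains $m_j$ solutions with $1\le m_j<m/2$. A point belongs to at most $2\log_2\Lambda\le\Lambda$ of these annuli, whence $\sum_jm_j\le\Lambda m$.

If $m=1$, there are therefore no outer groups, and $\rho=0$. The inner group has at most one index, because the branches take distinct values. The original packet then has at most $C$ indices.

If $m\ge2$, then $\rho>0$. Contracting the inner group gives a range inside $B(x,\Lambda r)$ of radius at most $\Lambda^2\eta\rho<\rho$, which contains at most $m/2$ solutions. By induction, the number of indices in the original packet is at most

$$C^3\Big[(m/2)^p+\sum_jm_j^p\Big]\le C^3(1+2\Lambda)(m/2)^p\le Cm^p.\qquad\square$$

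## 3 Loss of solutions under set-valued perturbations

We now show that the exponent in Theorem 3(i) has the right order. The perturbations are first built on compact sets and then extended by an elementary lemma.

**Lemma 2** *Let $K\subset X$ be nonempty and compact, and let $Z$ be a geodesic metric space whose closed balls are compact. Every $k$-Lipschitz mapping $G_0:K\rightrightarrows Z$ with nonempty compact values has a $9k$-Lipschitz extension to $X$ with nonempty compact values.*

*Proof* For $u\in K$, the function $t_u(x):=2d(x,K)-\|x-u\|$ is $3$-Lipschitz. Define

$$G(x):=\{z\mid d(z,G_0(u))\le3k\,t_u(x)\text{ for some }u\in K\}.$$

These sets are nonempty and compact, and $G=G_0$ on $K$. Let $z\in G(x)$, with corresponding point $u$. Since $Z$ is geodesic, it suffices to find, for each $x'$, a point $u'\in K$ with $t_{u'}(x')\ge0$ and

$$d(z,G_0(u'))\le3k\,t_{u'}(x')+9k\|x-x'\|.$$

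If $t_u(x')\ge0$, take $u'=u$. Otherwise take $u'$ nearest to $x'$. Then $t_{u'}(x')=d(x',K)$ and $\|u-u'\|\le3t_{u'}(x')-t_u(x')$. Hence

$$d(z,G_0(u'))\le3k\,t_u(x)+k\|u-u'\|\le3k\,t_{u'}(x')+3k\big(t_u(x)-t_u(x')\big),$$

as required. □

The idea of the next construction is to place many points on the sites of a smaller lattice. The points are crowded far from $x$, but there is only one per site near $x$. When $x$ moves, they can keep this arrangement by moving much more slowly than $x$.

**Theorem 5** *There is an absolute constant $\gamma>0$ such that, for every $q\in(0,1)$ and every $N\ge N_0(q)$, the following holds. There are a finite-dimensional space $Y$, a mapping $F:\mathbb R^4\rightrightarrows Y$ which is $N$-sheeted with constant $c$, and a $k$-Lipschitz mapping $G:\mathbb R^4\rightrightarrows Y$ with nonempty compact values, such that $ck\le q$ and*

$$\#(F+G)^{-1}(0)\le N^{1-\gamma q}.$$

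*All values of $G$ can be taken inside any prescribed neighborhood of $0$.*

*Proof* Let $R\ge10$ be an integer, put $\alpha:=1/R$, and let $L$ be an integer which is large in terms of $R$. Let $\mathbb T:=\mathbb R^2/L\mathbb Z^2$ be the flat torus, with distance $|\cdot|$, and let $P:=\mathbb Z^2/L\mathbb Z^2$.

*Step 1.* There are $M\ge L^{2+\alpha/2}$ points $p_1,\dots,p_M\in P$, with repetitions allowed, such that:

(a) every $p\in P$ with $|p|\le10R$ occurs exactly once;

(b) for every $h\in\mathbb Z^2$ with $|h|\le3R$ there is a permutation $\pi$ such that $|p_i-(p_{\pi(i)}+h)|\le7$ for all $i$, and $p_i=p_{\pi(i)}+h$ whenever $|p_i|\le5R$.

Choose a smooth $\chi:[0,\infty)\to[0,\alpha]$ supported in $[20R,L/3]$ and equal to $\alpha$ on $[40R,L/4]$. For $\tau\in[\frac34,1]$, define a smooth density on $\mathbb T$ by

$$\rho(w):=\exp\Big(\tau\int_0^{|w|}\chi(t)\,\frac{dt}t\Big).$$

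Then $\rho\ge1$, and $\rho(w)=1$ for $|w|\le20R$. The total mass is at least $\frac12L^2\big(\frac L{160R}\big)^{3\alpha/4}\ge L^{2+\alpha/2}$. It is continuous in $\tau$ and, for large $L$, varies by more than $1$. Fix $\tau$ so that it is an integer $M$.

We cut this mass into unit pieces. First assign to each $p\in P$ the mass of the unit square $Q_p$ centered at $p$. Call $p$ central if both its coordinates lie in $[-10R,10R]$. A central square has mass exactly $1$.

The other sites form a connected grid graph, in which we choose a rooted spanning tree. Working from the leaves, reassign less than one unit of the mass of each site's own square to its parent, so that the site is left with an integer mass. The root also ends with an integer mass, because $M$ is an integer.

Dividing the mass of each site into units, we obtain $\rho\,dw=\mu_1+\dots+\mu_M$. Here $\mu_i$ is a probability measure supported within distance $2$ of its site $p_i$. A central square carries exactly one $\mu_i$, and (a) follows.

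Given $h$, put $\hat w:=w/|w|$ and consider the smooth vector field

$$v(w):=-\tau\chi(|w|)\big(h-\langle h,\hat w\rangle\hat w\big).$$

The field $h-\langle h,\hat w\rangle\hat w$ is tangent to the circles about $0$ and has divergence $-\langle h,\hat w\rangle/|w|$. Hence $\operatorname{div}(\rho v)=\langle h,\nabla\rho\rangle$. Thus $\rho(w-th)$ solves the continuity equation with velocity $v(w-th)$.

The time-one map $T$ of this flow carries $\rho\,dw$ to its translate by $h$. It moves each point by at most $\alpha|h|\le3$ and fixes all $w$ with $|w|\le17R$.

Let $T\mu_i$ be the image of $\mu_i$, and let $\mu_j^h$ be the translate of $\mu_j$ by $h$. Then $\sum_iT\mu_i=\sum_j\mu_j^h$. Join $i$ to $j$ when $T\mu_i$ and $\mu_j^h$ are not mutually singular. If $J'$ is the set of indices joined to a set $J$, then $\sum_{i\in J}T\mu_i\le\sum_{j\in J'}\mu_j^h$, so $\#J\le\#J'$. By Hall's marriage theorem, there is a permutation $\pi$ such that every $i$ is joined to $\pi(i)$.

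This gives $|p_i-(p_{\pi(i)}+h)|\le2+3+2$. If $|p_i|\le5R$, then $T\mu_i$ is Lebesgue measure on $Q_{p_i}$ and $p_i-h$ is central. This forces $p_{\pi(i)}=p_i-h$ and proves (b).

*Step 2.* Give $Z:=\mathbb T^M$ the maximum metric, and put $\eta:=7/R$. For $o\in P$, let $Z_o$ be the set of all rearrangements of $(p_1+o,\dots,p_M+o)$. For $x\in\mathbb T$, let $G_0(x)$ consist of all $z\in Z$ for which there are $o\in P$ with $|x-o|\le2R$ and $\zeta\in Z_o$ such that

$$|z_i-\zeta_i|\le\eta\min\big\{2R-|x-o|,\ (|\zeta_i-x|-R)_+\big\}\quad\text{for all }i.\tag{11}$$

These sets are nonempty and compact.

We show that $G_0$ is $\eta$-Lipschitz. Since $\mathbb T$ is geodesic, it suffices to consider $|x-x'|\le1$. Let $z,o,\zeta$ satisfy (11). If $|x'-o|\le2R$, replacing $x$ by $x'$ changes the right side of (11) by at most $\eta|x-x'|$. Moving each $z_i$ toward $\zeta_i$ by at most this amount gives an element of $G_0(x')$.

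If $|x'-o|>2R$, then $d(z,\zeta)\le\eta|x-x'|$ by (11), and it suffices to show that $\zeta\in G_0(x')$. Choose $o'\in P$ with $|x'-o'|\le1$, so that $|o-o'|\le3R$. By (b) with $h=o-o'$, there is $\zeta'\in Z_{o'}$ such that $|\zeta_i-\zeta_i'|\le7$ for all $i$, and $\zeta_i=\zeta_i'$ unless $|\zeta_i'-o'|>5R$. For these exceptional indices, the right side of (11) for $(x',o',\zeta')$ is at least $\eta R=7$. Hence $\zeta\in G_0(x')$.

We also have

$$z\in G_0(x),\ z_i=x\quad\Longrightarrow\quad x\in P\ \text{ and }\ |z_j-x|\ge1\text{ for all }j\ne i.\tag{12}$$

Indeed, suppose that $|z_j-x|<1$. By (11), $t:=|\zeta_j-x|$ satisfies $t<1+(t-R)_+$. Thus $t\le R$ and $z_j=\zeta_j\in P$. Taking $j=i$ shows that $x\in P$. For any such $j$ it then follows that $\zeta_j=x$, and (a) gives $j=i$.

*Step 3.* Rescaling a fixed smooth embedding of $\mathbb R^2/\mathbb Z^2$, we obtain $\iota:\mathbb T\to\mathbb R^3$ with

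$$|x-x'|\le\|\iota(x)-\iota(x')\|\le D|x-x'|,$$

where $D\ge1$ is absolute. Let $Y:=(\mathbb R^3)^M$ with norm $\max_i\|y_i\|$, and define

$$s_i(y):=\Big(y_i,\ \frac iM\big(1-\min_{j\ne i}\|y_i-y_j\|\big)_+\Big)\in\mathbb R^3\times\mathbb R.$$

These mappings are $3$-Lipschitz. Their values are distinct for every $y$: if $y_i=y_j$ with $i\ne j$, the last coordinates are $i/M$ and $j/M$. Hence, for any $N\le M$, the formula $F^{-1}(y):=\{s_1(y),\dots,s_N(y)\}$ defines an $N$-sheeted mapping with constant $c=3$.

On $K:=\iota(\mathbb T)\times[0,1]$ put $G_1(\iota(x),t):=G_0(x)$, and extend $G_1$ to $\mathbb R^4$ by Lemma 2. Then

$$G(u):=\{-(\iota(z_1),\dots,\iota(z_M))\mid z\in G_1(u)\}$$

is $k$-Lipschitz with $k=9D\eta$, so $ck=189D/R$.

Suppose that $0\in F(u)+G(u)$. Then $u=s_i(\iota(z_1),\dots,\iota(z_M))$ for some $i$ and some $z\in G_1(u)$. In particular $u=(\iota(z_i),t)\in K$, so $z\in G_0(z_i)$. By (12), $z_i\in P$ and $t=0$. There are therefore at most $L^2$ solutions.

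Given $q$, take $R:=\lceil189D/q\rceil\le190D/q$. For large $N$, take $L:=\lceil N^{1/(2+\alpha/2)}\rceil$. Then $M\ge N$ and

$$L^2\le4N^{1-\alpha/(4+\alpha)}\le N^{1-\alpha/5}\le N^{1-\gamma q},\qquad\gamma:=\frac1{950D}.$$

Finally, the values of $G$ are uniformly bounded. Replacing $F$ and $G$ by $tF(\cdot/t)$ and $tG(\cdot/t)$, with $t>0$ small, gives the last assertion. □

The dimension of $Y$ in Theorem 5 grows with $N$. A different construction gives a loss with $X=Y=\mathbb R^2$, although we do not obtain the same order in $k$. It starts from a finite configuration.

**Example 1** For every integer $\lambda\ge2$ there are finite sets $E_1,S_1\subset\mathbb R^2$ and a $\frac4\lambda$-Lipschitz mapping $\Gamma_1:E_1\rightrightarrows\mathbb R^2$, whose values have two or three points, such that

$$x+\Gamma_1(x)\subset S_1\ \text{ for all }x\in E_1,\qquad\#S_1<\#E_1.\tag{13}$$

Put $w:=7(4\lambda^2+1)^2$. For $t\in\mathbb Z$, let

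$$\langle t\rangle:=d(t,w\mathbb Z),\qquad\omega(t):=\max\{1,\lambda-\langle t\rangle/\lambda\}.$$

The function $\omega$ is $\frac1\lambda$-Lipschitz with values in $[1,\lambda]$. It equals $\lambda$ on $w\mathbb Z$, and it equals $1$ where $\langle t\rangle>\lambda^2$. Choose $\varphi:\mathbb Z\to\mathbb R$ with $\varphi(t)-\varphi(t-1)=\omega(t)$, and unit vectors $u_1,u_2,u_3\in\mathbb R^2$ with sum $0$. Define

$$\psi(p):=\sum_{l=1}^3\varphi(p_l)u_l,\qquad P_n:=\{p\in\mathbb Z^3\mid p\ge0,\ p_1+p_2+p_3=n\}.$$

For $p,p'\in P_n$, put $d_l:=\varphi(p_l')-\varphi(p_l)$ and $\Delta:=\max_l|d_l|$. Then $|d_l|\ge|p_l'-p_l|$ and $\min_ld_l\le0\le\max_ld_l$. The inner product of $\psi(p')-\psi(p)$ with $u_i-u_j$ is $\frac32(d_i-d_j)$, and $\|u_i-u_j\|\le2$. Hence

$$\|\psi(p')-\psi(p)\|\ge\tfrac34\Delta.\tag{14}$$

In particular, $\psi$ is injective on $P_n$.

Let $n=Tw$, with $T$ a large integer. Obtain $P'$ from $P_n$ by deleting two kinds of points:

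- those with at least two coordinates $\le w$;
- those with a coordinate $\le w$ and with $\langle p_l\rangle\le\lambda^2$ for at least two indices $l$.

There are at most $3(w+1)^2$ points of the first kind. A point of the second kind differs by at most $2\lambda^2$ in each coordinate from a point of $P_n\cap w\mathbb Z^3$ having a coordinate equal to $0$ or $w$. So there are at most $6(T+1)(4\lambda^2+1)^2=\frac67(T+1)w$ points of the second kind. For large $T$, at most $n$ points are deleted in all. Since $\#P_n-\#P_{n-1}=n+1$, we get $\#P'>\#P_{n-1}$.

For $p\in P'$, let

$$I(p):=\Big\{i\ \Big|\ \sum_{l\ne i}\lfloor p_l/w\rfloor\le T-2\Big\}.$$

If $p_i>w$, then $i\in I(p)$, so $\#I(p)\ge2$. If $i\in I(p)$, then $p_i>0$. Define

$$E_1:=\psi(P'),\qquad S_1:=\psi(P_{n-1}),\qquad\Gamma_1(\psi(p)):=\{-\omega(p_i)u_i\mid i\in I(p)\}.$$

Subtracting $\omega(p_i)u_i$ from $\psi(p)$ amounts to decreasing $p_i$ by one. This proves (13).

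It remains to check the Lipschitz constant. Let $p,p'\in P'$ and $i\in I(p)$. By (14), it suffices to find an element of $\Gamma_1(\psi(p'))$ within $3\Delta/\lambda$ of $-\omega(p_i)u_i$. If $i\in I(p')$, this follows from $|\omega(p_i)-\omega(p_i')|\le\Delta/\lambda$.

Suppose that $i\notin I(p')$. Then $p_i'\le w$, and for some $l\ne i$ the interval $(p_l,p_l']$ contains a multiple of $w$. Consequently $\Delta\ge\lambda$ and $\Delta\ge\langle p_l'\rangle$. Let $j$ be the third index. Then $j\in I(p')$, and the distance from $-\omega(p_i)u_i$ to $-\omega(p_j')u_j$ is at most $\omega(p_i)+\omega(p_j')$.

If $\langle p_l'\rangle>\lambda^2$, this sum is at most $2\lambda\le2\Delta/\lambda$. Otherwise $\omega(p_i')=\omega(p_j')=1$, because $p'$ was not deleted. The sum is then at most $2+\Delta/\lambda\le3\Delta/\lambda$, which completes the verification.

If $g$ is single-valued and $k$-Lipschitz with $k<1$, the solution set of $0\in x-E+g(x)$ is a bi-Lipschitz image of $E$. It has the same cardinality and dimension as $E$. Repeating Example 1 on all scales shows that both conclusions fail for set-valued perturbations.

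**Theorem 6** *Let $k\in(0,1)$. There is $\theta<1$ such that the following statements hold. In each of them, $G:\mathbb R^2\rightrightarrows\mathbb R^2$ is a suitable $k$-Lipschitz mapping with nonempty compact values, and $S:=\{x\mid0\in x-E+G(x)\}$.*

*(i) There are finite sets $E\subset\mathbb R^2$ of arbitrarily large cardinality with $\#S\le(\#E)^\theta$.*

*(ii) There is a compact set $E\subset\mathbb R^2$ with $\dim_HE>0$ and $\dim_HS\le\theta\dim_HE$.*

*(iii) The mapping $x\mapsto x+G(x)$ has no injective selection, continuous or not.*

*Proof* Choose $\lambda$ so large that $\kappa:=45/\lambda\le k/(1+k)$. Take $E_1,S_1,\Gamma_1$ from Example 1, and put $\theta:=\log\#S_1/\log\#E_1<1$. For small $\tau>0$ and $1\le j\le\infty$, define

$$E_j:=\sum_{0\le l<j}\tau^lE_1,\qquad S_j:=\sum_{0\le l<j}\tau^lS_1,\qquad\Gamma_j\Big(\sum_l\tau^lx_l\Big):=\sum_l\tau^l\Gamma_1(x_l).$$

If the expansions of $x,x'\in E_j$ first differ at the index $l$, then

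$$\|x-x'\|\ge\tau^l\big(\|x_l-x_l'\|-O(\tau)\big),\qquad e(\Gamma_j(x),\Gamma_j(x'))\le\tau^l\big(\tfrac4\lambda\|x_l-x_l'\|+O(\tau)\big).$$

The implied constants depend only on $E_1$ and $\Gamma_1$. Fix $\tau$ so small that expansions are unique and every $\Gamma_j$ is $\frac5\lambda$-Lipschitz. By (13), $x+\Gamma_j(x)\subset S_j$ for $x\in E_j$.

For finite $j$ we have $\#E_j=(\#E_1)^j$ and $\#S_j\le(\#E_j)^\theta$. The sets $E_\infty$ and $S_\infty$ are self-similar with ratio $\tau$, and the pieces of $E_\infty$ are disjoint. Hence (see [9])

$$\dim_HE_\infty=\frac{\log\#E_1}{\log(1/\tau)},\qquad\dim_HS_\infty\le\frac{\log\#S_1}{\log(1/\tau)}.$$

By Lemma 2, extend $\Gamma_j$ to a $\kappa$-Lipschitz mapping $\Gamma$ on $\mathbb R^2$ with nonempty compact values. For $j=1$, (13) shows that $G:=\Gamma$ satisfies (iii).

For (i) and (ii), take $E:=E_j$ and

$$G(x):=\{z\mid z\in-\Gamma(x+z)\}.$$

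This is the fixed point set of the $\kappa$-contraction $z\mapsto-\Gamma(x+z)$, and it is closed and bounded. By Nadler's theorem [13] and the usual estimate for its iteration, it is nonempty and

$$d(z,G(x))\le\frac1{1-\kappa}\,d\big(z,-\Gamma(x+z)\big)\quad\text{for all }z.$$

Taking $z\in G(x')$ shows that $G$ is Lipschitz with constant $\kappa/(1-\kappa)\le k$. Finally, $0\in x-E+G(x)$ holds exactly when $x\in u+\Gamma(u)$ for some $u\in E$. Thus $S\subset S_j$, which proves (i) and (ii). □
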